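# Power and Limits of the Choice of Scoring Rules for Indirect Elicitation with Parametric Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

A parametric model is often fitted with a proper scoring rule in order to estimate a property such as variance or skewness. When the model is wrong, the estimate depends on the rule. Hu and Kash studied this dependence for weighted sums of fixed sub-losses and asked what other losses can do. We study all strictly proper rules for a model with $d$ parameters fitted to $M$ expectations.

At each parameter, the response of the fit to misspecification has $d(M-d)$ free entries. We prove a sharp threshold. A smooth rule can be chosen to satisfy $M-d+1$ generic analytic equations on these entries, outside an arbitrarily small part of the parameter space, subject to a sign condition in one low-dimensional case. Every smooth rule satisfies $M-d+2$ generic equations only on a null set. For smooth separable rules with $d\ge2$, a single equation is already too many.

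We then determine the best bias of a smooth rule at distance $\delta$ from the model. Order $\delta^2$ is attainable for every target that varies along the model, and we find the optimal constant. When $d=M-1$, an explicit inequality decides whether $\delta^3$ is attainable, and it holds for the skewness of Gamma and log-normal fits. For generic targets $\delta^4$ is impossible, however many parameters the model has. Finally, the threshold disappears without smoothness: every smooth field of responses is realized at almost every parameter by a strictly proper rule that is Hölder continuous on the model.

## 1 Introduction

Forecasts are usually produced by a model with a few parameters and used through a few summary statistics. An insurer may fit a Gamma distribution to claims and then look only at its skewness. Strictly proper scoring rules (Savage, 1971; Gneiting and Raftery, 2007) are natural criteria for such fits, since each recovers the true parameter when the model is correct (Dawid et al., 2016). When the model is incorrect, different rules select different parameters, and the statistic read from the fit is biased.

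Hu and Kash (2025) turned this into a design problem. They write the target as a function of $M$ sub-properties and fit the model with a weighted sum of sub-losses. They give conditions under which the estimate is monotone in the weights, and they observe that the best weight is often zero or infinite. They leave open general higher-dimensional models, other sub-losses, non-separable losses, and other criteria for the best fit. Behind all four lies one question: which behaviors of a fit can be obtained by choosing the rule?

An estimating equation can be given any linear response, and much is known about which response to want. Orthogonal equations remove first-order bias (Chernozhukov et al., 2018), and higher-order versions remove more (Mackey et al., 2018; Bonhomme et al., 2026). Other choices trade bias against variance (Armstrong and Kolesár, 2021; Bonhomme and Weidner, 2022).

A scoring rule is more constrained, because its estimating equation must be a gradient (Osband, 1985; Fissler and Ziegel, 2016). This is why quasi-likelihoods can fail to exist (Li and McCullagh, 1994) and why loss minimization can be inefficient in regression (Dimitriadis et al., 2022). It also separates elicitation from identification for central moments (Jia, 2026). On the constructive side, Plaud et al. (2026) tailor binary rules to a downstream task by matching curvatures. To our knowledge, earlier work does not determine how much freedom the gradient constraint leaves.

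Write $k=M-d$. Our results are the following.

1. Locally, the fit of a smooth rule is described by $k+1$ functions of $d$ variables, subject to one convexity condition (Lemma 5.4).
2. Smooth rules can meet $k+1$ generic requirements on the fit, and cannot meet $k+2$ (Theorem 6.1).
3. For one target, every first-order behavior is realized by a smooth rule. In particular, first-order bias can be removed, and we find the least second-order bias (Theorems 7.1 and 7.2).
4. We decide when cubic bias is possible for $k=1$, and find the best order for generic targets in all dimensions (Theorems 7.3 and 7.4).
5. For non-smooth rules, the gradient constraint places no restriction on first-order behavior at almost every parameter (Theorem 8.1).

Several tools are borrowed. Describing an estimator by its fibers is standard in information geometry (Amari, 1985), and our dual coordinates are a smooth version of the coefficient graph of Jia (2026). Counting Taylor coefficients was used for Hessian metrics by Amari and Armstrong (2014). Van der Laan and Gruber (2016) integrate an influence function along a flow to build a submodel, while we do so to build a loss. Section 8 adapts the Lusin-type theorems for gradients of Alberti (1991), Moonens and Pfeffer (2008), and Hajłasz and Mirra (2013).

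## 2 Preliminaries

### 2.1 Proper scoring rules or losses

Let $X$ have distribution $p$. The sub-properties are expectations, $\hat r=E_p[\rho(X)]\in\mathbb R^M$. This covers moments, and also full distributions on $M+1$ outcomes.

**Definition 2.1 (Rule).** A *rule* is a strictly convex function $G$ on an open convex subset of $\mathbb R^M$, with a chosen subgradient $G'(r)$ at each point. It pays $G(r)+G'(r)\cdot(\rho(X)-r)$ for the report $r$. Its excess expected loss is
$$\mathcal L(r;\hat r)=G(\hat r)-G(r)-G'(r)\cdot(\hat r-r).$$
The rule is *regular* if $G$ is smooth ($C^\infty$) and $D^2G\succ0$. It is *separable* if $G(r)=\sum_iG_i(r_i)$.

Every rule is strictly proper for $\hat r$. This is the standard representation of such scores, up to a term depending only on $X$ (Savage, 1971; Abernethy and Frongillo, 2012; Frongillo and Kash, 2015). Separable rules include all choices of positive weights and of sub-losses of this form.

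### 2.2 Parametric fits: sensitivity and bias

A *model* is a smooth embedding $r:\Theta\to\mathbb R^M$ of an open set $\Theta\subseteq\mathbb R^d$, where $1\le d<M$. Write $\mathcal R_\Theta$ for its image, $J=Dr$, and $T_\theta=\operatorname{im}J(\theta)$. Write $v^\perp$ for the component of $v$ normal to $T_\theta$. We assume that the possible values of $\hat r$ and the domain of the rule both contain a neighborhood of $\mathcal R_\Theta$.

A *fit* $\theta^*(\hat r)$ is a minimizer of $\mathcal L(r(\theta);\hat r)$ over $\Theta$. Any assertion about fits includes their existence and applies to all minimizers.

**Definition 2.2 (Sensitivity).** A rule has *sensitivity* $\Lambda\in\mathbb R^{d\times M}$ at $\theta$ if
$$\theta^*(r(\theta)+h)=\theta+\Lambda h+o(|h|).$$

The term is from Andrews et al. (2017). Properness forces $\Lambda J(\theta)=I$. The matrices with this property form an affine space $\mathcal S_\theta$ of dimension $dk$. Let $\mathcal S$ be the manifold of pairs $(\theta,\Lambda)$ with $\Lambda\in\mathcal S_\theta$.

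A *target* is a smooth real function $t$ defined near $\mathcal R_\Theta$. Put $\gamma=t\circ r$.

**Definition 2.3 (Order of bias).** The *bias* is $B(\hat r)=\gamma(\theta^*(\hat r))-t(\hat r)$. Let $\delta(\hat r)=\operatorname{dist}(\hat r,\mathcal R_\Theta)$. A rule has *order $m$ at $\theta$* if $|B|\le C\delta^m$ on a neighborhood of $r(\theta)$, for some constant $C$.

## 3 Main problem

A *requirement with $c$ equations* is a smooth map $F:\mathcal S\to\mathbb R^c$, possibly defined only locally. A rule *meets* it at $\theta$ if its sensitivity satisfies $F(\theta,\Lambda)=0$. Removing the first-order bias of one target takes $k$ equations. Prescribing the whole influence function $\Lambda(\rho(X)-r(\theta))$ takes $dk$.

**Problem 1.** *Given a model, which requirements can be met by choosing the rule? In particular, how small can the bias of a given target be made?*

**Remark 1.** The rule may depend on the model and the requirement, but not on $p$. Any $\Lambda$ can be obtained at a single parameter by a quadratic rule. The difficulty is to meet a requirement at many parameters at once.

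We use two conventions.

- Regular rules have a property *nearly everywhere* on $A\subseteq\Theta$ if, for every compact $K\subset\Theta$ and every $\eta>0$, a single regular rule has it on $A\cap K$ outside a set of measure less than $\eta$.
- A statement holds for a *generic* requirement if, for every given $F$, it holds for $F+P$ for Lebesgue-almost every polynomial map $P(\theta,\Lambda)$ of degree at most $N$. Here $N$ depends only on $M$ and $d$. Generic targets are defined likewise, with polynomials in $r$.

## 4 An example and observations

Take variance, $t=r_2-r_1^2$, and the Poisson model $r(\theta)=(\theta,\theta+\theta^2)$. A regular separable rule with curvatures $w_i=G_i''>0$ fits $r(\theta)+v$ to $\theta$, for small $v$, when
$$w_1v_1+w_2(1+2\theta)v_2=0.$$
This line slopes downward, while the level curve of $t$ has slope $2\theta>0$. So the bias is proportional to $\delta$ for all weights and all regular sub-losses. Tangency would need $w_1/w_2=-2\theta(1+2\theta)$. The ideal weight is negative, which accounts for the boundary optimum that Hu and Kash observe.

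Now consider the loss $\frac12\theta^2+\frac13(X-\theta)^3$. By Lemma 5.2 below, it agrees locally with the loss of a regular rule, up to a term free of $\theta$. Its first-order condition is $\theta=E(X-\theta)^2$, so its bias is $(\hat r_1-\theta^*)^2=O(\delta^2)$.

Thus what matters is the position of the set of truths that share a fit. With several parameters these sets cannot be positioned independently, and we now describe how they are linked.

## 5 Elementary theoretical framework

**Lemma 5.1 (Fibers).** *For any rule, all minimizers tend to $\theta_0$ as $\hat r\to r(\theta_0)$. For a regular rule, put $\pi=\nabla G\circ r$ and $g=J^{\mathsf T}D\pi$. Then the fit is unique and smooth near $\mathcal R_\Theta$, with sensitivity*
$$\Lambda_G=g^{-1}D\pi^{\mathsf T}.\tag{1}$$
*Near $r(\theta_0)$, the truths fitted to $\theta$ are exactly those in the fiber $r(\theta)+\ker\Lambda_G(\theta)$.*

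*Proof.* By convexity, $\mathcal L(r;\hat r)$ is nondecreasing as $r$ moves along a ray from $\hat r$. It is at least $G(r)+G(\hat r)-2G(\frac{r+\hat r}2)$, which is continuous and positive for $r\ne\hat r$. Also $\mathcal L(r(\theta_0);\hat r)\to0$. Hence only parameters near $\theta_0$ can compete with $\theta_0$.

For a regular rule, the gradient of the loss in $\theta$ is $-D\pi^{\mathsf T}(\hat r-r(\theta))$. Its Hessian at $\hat r=r(\theta)$ is $g=J^{\mathsf T}D^2G\,J\succ0$. The implicit function theorem gives the rest. ∎

On a fiber, $\delta(r(\theta)+v)=|v^\perp|+O(|v|^2)$ is comparable to $|v|$, and $B=t(r(\theta))-t(r(\theta)+v)$. So a regular rule has order $m$ at $\theta_0$ if and only if, for all $\theta$ near $\theta_0$,
$$D^jt(r(\theta))[v,\dots,v]=0\qquad\text{for all }v\in\ker\Lambda_G(\theta),\ 1\le j<m.\tag{2}$$
Higher-order bias is therefore also a requirement on the sensitivity.

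**Lemma 5.2 (Extension).** *Let $\pi$ be a smooth $\mathbb R^M$-valued map near $\theta_0$ with $J^{\mathsf T}D\pi$ symmetric and positive definite. Then some regular rule on all of $\mathbb R^M$ has $\nabla G\circ r=\pi$ near $\theta_0$.*

*Proof.* Symmetry says that the form $\pi\cdot dr$ is closed, so it equals $du$ locally. In a tubular neighborhood, set
$$G_0(r(\theta)+w)=u(\theta)+\pi(\theta)\cdot w+C|w|^2,\qquad w\perp T_\theta.$$
Its gradient on the model is $\pi$. Its Hessian at $r_0=r(\theta_0)$ is positive definite on $T_{\theta_0}$, and hence on $\mathbb R^M$ once $C$ is large.

Let $q$ be the quadratic Taylor polynomial of $G_0$ at $r_0$. Let $\chi$ be a compactly supported cutoff equal to one near zero. Then $G=q+\chi((\cdot-r_0)/\epsilon)(G_0-q)$ has Hessian within $O(\epsilon)$ of $D^2q$ everywhere. ∎

**Lemma 5.3 (Patching).** *Let $\mathcal C\subseteq\mathcal S$. Let $U$ be the open set of parameters near which some regular rule satisfies $(\theta,\Lambda_G(\theta))\in\mathcal C$. Then, nearly everywhere on $U$, regular rules satisfy this condition on a neighborhood of the parameter.*

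*Proof.* By inner regularity it suffices to treat a compact $K\subset U$. Take a fine cubical grid in $\mathbb R^M$, translated so that its walls have null preimage under $r$. Each of the finitely many cubes $C_j$ meeting $r(K)$ then has a regular rule $G_j$ that works near $K\cap r^{-1}(C_j)$. By Lemma 5.2 we may take $G_j$ defined on all of $\mathbb R^M$.

Let $z_j$ be the center of $C_j$ and put $\ell_j(x)=z_j\cdot x-|z_j|^2/2$. Inside $C_j$ we have $\ell_j>\ell_i$ for all $i\ne j$. Choose a compact $K'\subseteq K$ that omits less than measure $\eta$ and whose image avoids the walls. On $r(K')$ these gaps exceed some $3b>0$.

Let $\mu$ be the convolution of $(a_j)\mapsto\max_ja_j$ with a product of even smooth densities supported in $[-b,b]$. It is smooth and convex, and its partial derivatives are nonnegative and sum to one. It equals $a_j$ whenever $a_j$ exceeds all other entries by $2b$.

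Therefore $G=\mu((\ell_j+\epsilon G_j)_j)$ is regular. For small $\epsilon$ it equals $\ell_j+\epsilon G_j$ near $r(K')\cap C_j$. There it has the same sensitivity as $G_j$, by (1). ∎

Next we solve the gradient constraint. Fix $(\theta_0,\Lambda_0)\in\mathcal S$. Choose *adapted* affine coordinates $(x,z)\in\mathbb R^d\times\mathbb R^k$, with origin $r(\theta_0)$, in which $T_{\theta_0}=\{z=0\}$ and $\ker\Lambda_0=\{x=0\}$. A $k$-plane close to $\{x=0\}$ has an equation
$$x=b_0+\sum_{a=1}^kz_ab_a,\qquad b=(b_0,\dots,b_k)\in(\mathbb R^d)^{k+1}.$$
Near the origin it meets the model transversally at one point, which is $(b_0,0)+O(|b|^2)$. It is thus $r(\theta)+\ker\Lambda$ for a unique nearby pair $(\theta,\Lambda)$. So $b$ is a chart on $\mathcal S$.

**Lemma 5.4 (Potentials).** *Near $\theta_0$, the families of fibers of regular rules with $\Lambda_G(\theta_0)=\Lambda_0$ are exactly the families*
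$$b(y)=(\nabla\Phi_0(y),\dots,\nabla\Phi_k(y)),\qquad y\text{ near }0\in\mathbb R^d,$$
*where the $\Phi_a$ are smooth, $b(0)=0$, and $D^2\Phi_0(0)\succ0$.*

*Proof.* Given $G$, subtract a linear function so that $\pi(\theta_0)=0$. Let $y$ be the $x$-part of $\pi$. Since $g\succ0$, we may use $y$ as the parameter. The expected score is affine in the truth $(x,z)$, so it can be written as
$$y\cdot x-\Phi_0(y)-\sum_{a\ge1}z_a\Phi_a(y).\tag{3}$$
Its first-order condition in $y$ is the equation of the plane $b(y)$. In the parameter $y$ we have $J=(D^2\Phi_0,0)$ at zero, so $D^2\Phi_0(0)=g\succ0$.

Conversely, given $\Phi$, parametrize the model by its intersection with $b(y)$. This is valid because $D^2\Phi_0(0)$ is invertible. Put $\pi=(y,-\Phi_1,\dots,-\Phi_k)$. Along the model, the differential of (3) is $\pi\cdot dr$, because the terms in $dy$ cancel. So $J^{\mathsf T}D\pi$ is symmetric, and it equals $D^2\Phi_0(0)$ at zero. Lemma 5.2 gives a rule, and by (1) its fibers are the planes $b(y)$. ∎

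A requirement is now a system $F(\nabla\Phi)=0$ of $c$ equations in $k+1$ unknown functions. Write its linearization at $b=0$ as $dF=\sum_{a=0}^kL_a\,db_a$, with $L_a\in\mathbb R^{c\times d}$. Put $\sigma(\zeta)=[L_0\zeta,\dots,L_k\zeta]$ for $\zeta\in\mathbb R^d$.

**Theorem 5.5.** *Let $F(\theta_0,\Lambda_0)=0$.*

*(A) If a regular rule with $\Lambda_G(\theta_0)=\Lambda_0$ meets $F$ near $\theta_0$, then there are symmetric matrices $H_0,\dots,H_k$ with*
$$\sum_aL_aH_a=0,\qquad H_0\succ0.\tag{4}$$

*(B) Conversely, such a rule exists if the model and $F$ are analytic, (4) has a solution, and $\sigma(\zeta)$ has rank $c$ for some $\zeta$.*

*Proof.* For (A), differentiate $F(\nabla\Phi)=0$ and take $H_a=D^2\Phi_a(0)$.

For (B), rotate and rescale so that $\zeta=e_1$. Choose a set $I$ of $c$ indices for which the vectors $L_ae_1$ are independent. Set $\Phi_a=\frac12y^{\mathsf T}H_ay$ for $a\notin I$. For $a\in I$, impose the same formula on $\{y_1=0\}$ only.

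By the implicit function theorem, $F(\nabla\Phi)=0$ expresses $(\partial_1\Phi_a)_{a\in I}$ analytically in terms of $y$ and the derivatives in the other directions. The Cauchy–Kovalevskaya theorem says that such a system, with analytic data on $\{y_1=0\}$, has a local analytic solution. This solution has $\nabla\Phi(0)=0$.

The matrices $\Delta_a=D^2\Phi_a(0)-H_a$ vanish outside their first row and column, and $\sum_{a\in I}L_a\Delta_a=0$. Applying this identity to $e_j$ for $j\ge2$ gives $(\Delta_a)_{1j}=0$. Applying it to $e_1$ then gives $(\Delta_a)_{11}=0$. So $D^2\Phi_0(0)=H_0\succ0$, and Lemma 5.4 applies. ∎

**Corollary 5.6.** *Let $k=1$ and $c=2$. Let $\alpha_1,\alpha_2$ be the rows of $L_0$ and $\beta_1,\beta_2$ those of $L_1$. Suppose that $\beta_1,\beta_2$ are independent and that the quadratic form*
$$Q(\zeta)=\det\sigma(\zeta)=\alpha_1(\zeta)\beta_2(\zeta)-\alpha_2(\zeta)\beta_1(\zeta)$$
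*is not identically zero. A rule as in Theorem 5.5 can exist only if $Q$ takes both signs. For analytic data this is also sufficient.*

*Proof.* The equation $L_1H_1=-L_0H_0$ has a symmetric solution $H_1$ exactly when $L_0H_0L_1^{\mathsf T}$ is symmetric. This is clear in a basis with $L_1=(I_2\ 0)$. Identifying $Q$ with its symmetric matrix, the condition reads $\operatorname{tr}(QH_0)=0$. Since $Q\ne0$, it holds for some $H_0\succ0$ exactly when $Q$ takes both signs. ∎

## 6 Extensive analysis for smooth rules

Let $\Theta_F$ be the set of $\theta$ at which $F(\theta,\Lambda)=0$ has a solution $\Lambda\in\mathcal S_\theta$. No rule can meet $F$ outside this set.

**Theorem 6.1 (Threshold).** *Fix a model, and let $F$ be a generic requirement with $c\ge1$ equations.*

*(a) Suppose that the model and $F$ are analytic, $c\le k+1$, and $(d,k,c)\ne(2,1,2)$. Then regular rules meet $F$ nearly everywhere on $\Theta_F$.*

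*(b) If $c\ge k+2$, every regular rule meets $F$ only on a null set.*

*(c) If $d\ge2$, every regular separable rule meets $F$ only on a null set.*

The case excluded from (a) is governed by the sign condition of Corollary 5.6.

*Sketch of proof of (a).* The hypotheses of Theorem 5.5(B) hold for almost every linearization. Sard's theorem transfers this to almost every point of $\Theta_F$, and Lemma 5.3 joins the local rules. Appendix A gives the complete proof.

We prove (b) and (c) in a form that also applies to targets. Let $F_P$ depend affinely on $P$ in a finite-dimensional vector space $\mathcal P$. The $n$-jet of a function at a point is its Taylor polynomial of degree $n$. Call the family *$n$-rich* if, for every $\theta_0$ and every smooth field $\Lambda(\theta)\in\mathcal S_\theta$ near $\theta_0$, varying $P$ produces every $n$-jet of $\theta\mapsto F_P(\theta,\Lambda(\theta))$ at $\theta_0$.

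**Lemma 6.2.** *There is an $n$, depending only on $M$ and $d$, such that for every $n$-rich family, conclusions (b) and (c) hold for $F_P$ for almost every $P$.*

*Proof.* Cover $\Theta$ by countably many open sets that carry smooth normal frames. The tangential part of $\pi$ is determined by the gradient of $u=G\circ r$. So by (1), the $n$-jet of $\Lambda_G$ is a smooth function of $\theta_0$ and the $(n+2)$-jets of $k+1$ scalar functions: $u$ and the normal components of $\pi$. These data range over an open set $Y$, given by $g\succ0$, of dimension
$$D=d+(k+1)\binom{n+2+d}{d}.$$

The condition that $F_P(\cdot,\Lambda_G(\cdot))$ has zero $n$-jet consists of $c\binom{n+d}d$ equations on $Y\times\mathcal P$. By richness they are independent. If $c\ge k+2$ and $n$ is large, their number exceeds $D$. Their solution set is then a manifold of dimension less than $\dim\mathcal P$, and its projection to $\mathcal P$ is null.

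Take $P$ outside these null sets, and any regular $G$. The function $f=F_P(\cdot,\Lambda_G(\cdot))$ has a nonzero $n$-jet at every point. So each zero of $f$ lies in one of finitely many hypersurfaces $\{\partial^\alpha f_i=0,\ \nabla\partial^\alpha f_i\ne0\}$ with $|\alpha|<n$. This proves (b).

For a separable rule, $\Lambda_G=(J^{\mathsf T}WJ)^{-1}J^{\mathsf T}W$ with $W=\operatorname{diag}(G_i''(r_i))$. Its $n$-jet is determined by $d+M(n+1)$ numbers. When $d\ge2$ and $n$ is large, this is less than $\binom{n+d}d$, and the same argument gives (c). ∎

Adding polynomials in $\theta$ of degree at most $n$ gives an $n$-rich family. This proves Theorem 6.1(b) and (c).

## 7 Extensive analysis for the bias

### 7.1 First-order behavior of one target

For one target, neither genericity nor analyticity is needed.

**Theorem 7.1.** *Let $\nabla\gamma(\theta_0)\ne0$, and let $\psi:\Theta\to\mathbb R^M$ be smooth with $J^{\mathsf T}\psi=\nabla\gamma$. Let $\Lambda_0\in\mathcal S_{\theta_0}$ satisfy $\Lambda_0^{\mathsf T}\nabla\gamma=\psi$ at $\theta_0$. Then some regular rule has $\Lambda_G(\theta_0)=\Lambda_0$ and $\Lambda_G^{\mathsf T}\nabla\gamma=\psi$ near $\theta_0$.*

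*Proof.* We look for $\pi=r+\nu$ with $\nu(\theta)\perp T_\theta$. Differentiating $J^{\mathsf T}\nu=0$ shows that for any such field,
$$J^{\mathsf T}D\pi=g(\theta,\nu):=J^{\mathsf T}J-\nu\cdot D^2r.\tag{5}$$
This matrix is symmetric, and it is positive definite for small $\nu$. Put $g_0=g(\theta_0,0)$.

On the hypersurface $\{\gamma=\gamma(\theta_0)\}$, set $\nu(\theta)=(\Lambda_0^{\mathsf T}g_0(\theta-\theta_0))^\perp$. From these initial values, solve
$$\dot\theta=g(\theta,\nu)^{-1}\nabla\gamma(\theta),\qquad\dot\nu=\psi(\theta)-J(\theta)\dot\theta.$$
The flow crosses the hypersurface transversally, so it defines a smooth $\nu$ near $\theta_0$. The field stays normal, since the time derivative of $J^{\mathsf T}\nu$ is $\nabla\gamma-g\dot\theta=0$.

Lemma 5.2 gives a rule. The two equations say that $D\pi\,g^{-1}\nabla\gamma=\psi$, which by (1) is $\Lambda_G^{\mathsf T}\nabla\gamma=\psi$.

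Finally, $D\pi=\Lambda_0^{\mathsf T}g_0$ at $\theta_0$. Along the hypersurface this follows from the initial values, since the tangential part of $\Lambda_0^{\mathsf T}g_0$ is $J$. On the vector $\dot\theta$, both sides give $\psi$. Hence $\Lambda_G(\theta_0)=\Lambda_0$. ∎

A compatible $\Lambda_0$ always exists. So, whatever criterion selects an influence function $\psi\cdot(\rho(X)-r(\theta))$ for the target, regular rules realize it nearly everywhere on $\{\nabla\gamma\ne0\}$. The choice $\psi=\nabla t\circ r$ is equivalent to (2) with $m=2$, and it removes the first-order bias.

### 7.2 The least second-order bias

Fix $\theta$ with $\nabla\gamma(\theta)\ne0$. Put
$$Z=\ker Dt(r(\theta)),\qquad H=D^2t(r(\theta)),\qquad T^0=T_\theta\cap Z.$$
Suppose that $H$ is nondegenerate on $T^0$, with $i_+$ positive and $i_-$ negative eigenvalues. The $H$-orthogonal complement $Z^1$ of $T^0$ in $Z$ has dimension $k$. Let $\lambda_1\ge\dots\ge\lambda_k$ be the eigenvalues of $H$ on $Z^1$ with respect to the norm $|v^\perp|$. Set $\lambda_j=0$ for $j\notin\{1,\dots,k\}$, and define
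$$\kappa(\theta)=\tfrac12\max\{0,\ \lambda_{i_-+1},\ -\lambda_{k-i_+}\}.$$

**Theorem 7.2.** *At such a parameter, every regular rule satisfies*
$$\limsup_{\hat r\to r(\theta),\ \hat r\notin\mathcal R_\Theta}\frac{|B(\hat r)|}{\delta(\hat r)^2}\ \ge\ \kappa(\theta),$$
*and some regular rule attains equality. For each $\epsilon>0$, regular rules achieve a value below $\kappa+\epsilon$ nearly everywhere on the set of such parameters.*

*Proof.* The upper limit is infinite unless the rule has order 2 at $\theta$. In that case it equals
$$\tfrac12\max\{|H[v,v]|:v\in\ker\Lambda_G(\theta),\ |v^\perp|=1\}.$$
The kernel is a complement of $T^0$ in $Z$, so it is the graph of a linear map $A:Z^1\to T^0$. By Theorem 7.1, every $A$ occurs. On the graph, the form is $H[v,v]+H[Av,Av]$ and the norm is unchanged.

The second term is nonnegative on a subspace of codimension at most $i_-$. It is nonpositive on a subspace of codimension at most $i_+$. The Courant–Fischer theorem gives the lower bound.

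For equality, take an $H$-orthogonal basis of $T^0$. Let $A$ send the eigenvectors of the largest positive eigenvalues, up to $i_-$ of them, to multiples of distinct negative basis vectors. Choose the multiples to cancel those eigenvalues. Treat the most negative eigenvalues, up to $i_+$ of them, in the same way, and send the other eigenvectors to zero.

The last claim follows from the continuity of $\kappa$ and Lemma 5.3. ∎

Thus each parameter beyond the first can cancel one eigenvalue of the curvature of the target, provided its own curvature has the opposite sign.

### 7.3 General theory for the best order

Hu and Kash work with $d=M-1$, that is, $k=1$. Theorem 6.1 then leaves room for one more equation.

**Theorem 7.3 (Cubic bias).** *Let $k=1$, and let the model and the target be analytic. Suppose that $\nabla\gamma(\theta)\ne0$ and that $H$ is nondegenerate on $Z$. Some regular rule has order 3 at $\theta$ if and only if there are $v\notin T_\theta$ and $\zeta\in T_\theta$ such that, at $r(\theta)$,*
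$$Dt[v]=D^2t[v,v]=0,\qquad Dt[\zeta]\,D^3t[v,v,\zeta]>2\,D^2t[v,\zeta]^2.\tag{6}$$

*Proof.* By (2), the direction $v$ of the fiber at $\theta$ must satisfy the two equalities. Fix such a $v$ and use adapted coordinates with $v=\partial_z$. A nearby line has direction $v+b_1$ and meets the model at $b_0+O(|b|^2)$. The requirement is that $Dt[v+b_1]$ and $D^2t[v+b_1,v+b_1]$ vanish at that point.

Define linear forms on $T_\theta$ by $a=Dt$, $e=D^2t[v,\cdot]$ and $h=D^3t[v,v,\cdot]$. Then
$$dF_1=e(db_0)+a(db_1),\qquad dF_2=h(db_0)+2e(db_1),\qquad Q=2e^2-ah.$$
We have $a\ne0$. The form $e$ does not vanish on $\ker a=T^0$, since otherwise $H[v,\cdot]$ would vanish on $T^0\oplus\mathbb Rv=Z$. So $a$ and $e$ are independent, and $Q$ takes a positive value. By Corollary 5.6, a rule exists exactly when $Q$ also takes a negative value. This is the inequality in (6). ∎

**Theorem 7.4 (Best order).** *Fix an analytic model and a generic analytic target. At almost every $\theta$, the highest order attained by a regular rule is as follows.*

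| Case | Best order |
|---|---|
| $k\ge2$ | 2 |
| $k=1$, $H$ definite on $Z$ | 2 |
| $k=1$, $H$ indefinite on $Z$, $d=2$ | 3 if (6) holds, otherwise 2 |
| $k=1$, $H$ indefinite on $Z$, $d\ge3$ | 3 |

*Each order is attained nearly everywhere on the corresponding set. If $d\ge2$, no regular separable rule has order 2 at any parameter.*

*Proof.* Choose a local frame $V(\theta,\Lambda)$ of $\ker\Lambda$. Then (2) becomes
$$\partial_w^\alpha\,t(r(\theta)+Vw)\big|_{w=0}=0,\qquad1\le|\alpha|<m.$$
For any smooth field $\Lambda(\theta)$, the map $(\theta,w)\mapsto r(\theta)+Vw$ is a local diffeomorphism at $w=0$. Adding polynomials of degree at most $n+3$ to $t$ produces every $(n+3)$-jet in these coordinates. So for $m\le4$ the family of requirements is $n$-rich.

Order 3 takes $k+k(k+1)/2$ equations, which is at least $k+2$ when $k\ge2$. For $k=1$, order 4 takes $3=k+2$ equations. Lemma 6.2 excludes both at every parameter. It also gives the claim about separable rules.

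For fixed $\theta$, any null set of 3-jets of $t$ is avoided by almost every perturbation. By Fubini's theorem we may therefore assume that $\nabla\gamma\ne0$ and that $H$ is nondegenerate on $Z$. Theorems 7.1 and 7.3 then give the first three rows.

For the last row, the null cone of $H$ spans $Z$, so it contains some $v\notin T_\theta$. Given the 2-jet of $t$, fix this $v$. The form $h$ is a surjective linear function of $D^3t$. Since $d\ge3$, it lies outside $\operatorname{span}(a,e)$ for almost every $D^3t$. We can then choose $\zeta$ with $a(\zeta)=1$, $e(\zeta)=0$ and $h(\zeta)=1$, and (6) holds.

Lemma 5.3 gives attainment nearly everywhere. ∎

**Corollary 7.5.** *Generically, no regular rule has order 2 for two targets at the same parameter when $k\ge2$. The same holds for three targets when $k=1$.*

*Proof.* Perturb the targets independently. The resulting family is $n$-rich as above. It has $2k\ge k+2$ equations in the first case and $3=k+2$ in the second. ∎

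### 7.4 Correspondence to the examples of Hu and Kash

For their two targets, the upper limits on the order hold without any smoothness of the rule.

**Lemma 7.6.** *If any rule has order $m$ at $\theta_0$, then there are $\theta$ arbitrarily close to $\theta_0$ and $v\ne0$ with $D^jt(r(\theta))[v,\dots,v]=0$ for $1\le j<m$.*

*Proof.* Take $\hat r\notin\mathcal R_\Theta$ close to $r(\theta_0)$. Its fit $\theta$ is close to $\theta_0$ by Lemma 5.1. Put $v=\hat r-r(\theta)$. Expected scores are affine in the truth, and $\theta$ is optimal at both $r(\theta)$ and $\hat r$. So it is optimal along the segment between them. Hence $t(r(\theta)+\tau v)-t(r(\theta))=O(\tau^m)$ as $\tau\downarrow0$. ∎

**Corollary 7.7.** *Among all rules, regular or not, the highest attainable order is:*

*(a) exactly 2 for variance with a one-parameter model, wherever $\gamma'\ne0$;*

*(b) exactly 3 for skewness with the Gamma or the log-normal model, at every parameter.*

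*Proof.* For variance, $H$ is negative definite on $Z$. So (a) follows from Theorem 7.1 and Lemma 7.6. For skewness, Appendix C verifies (6) and shows that no line has the contact needed for order 4. ∎

## 8 Extensive analysis for non-smooth rules

The threshold in Theorem 6.1 is a consequence of smoothness. Without smoothness, all $dk$ entries of the sensitivity can be prescribed.

**Theorem 8.1 (Universality).** *For any model and any smooth field $\Lambda(\theta)\in\mathcal S_\theta$, there is a rule on $\mathbb R^M$ that has sensitivity $\Lambda(\theta)$ at almost every $\theta$. Its score on the model is locally Hölder continuous in $\theta$ with every exponent below one.*

The proof uses the following lemma, which is proved in Appendix B.

**Lemma 8.2.** *There is a bounded field $\nu(\theta)\perp T_\theta$, Hölder continuous with every exponent below one, such that*
$$|\nu(\theta)\cdot(r(\theta')-r(\theta))|\le\tfrac14|r(\theta')-r(\theta)|^2\qquad\text{for all }\theta,\theta'.\tag{7}$$
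*Moreover, at almost every $\theta$ the field is differentiable and $J+D\nu=\Lambda^{\mathsf T}g(\theta,\nu)$, with $g$ as in (5).*

*Proof of Theorem 8.1.* Define
$$G(x)=\tfrac12|x|^2+\sup_\theta\Big\{\nu(\theta)\cdot(x-r(\theta))-\tfrac14|x-r(\theta)|^2\Big\}.$$
This function is finite, and $G-\frac14|x|^2$ is a supremum of affine functions. So $G$ is strictly convex. By (7), the supremum is zero on the model, and at $x=r(\theta)$ it is attained by $\theta$. Hence $\pi=r+\nu$ is a subgradient there. Choose it as $G'$, and choose any subgradients off the model.

Let $\theta$ be a point where the last assertion of Lemma 8.2 holds, and let the truth be $r(\theta)+h$. The loss of $\theta'$ minus the loss of $\theta$ is
$$\tfrac12|r(\theta')-r(\theta)|^2+\nu(\theta')\cdot(r(\theta')-r(\theta))-(\pi(\theta')-\pi(\theta))\cdot h.\tag{8}$$

By (7), the first two terms sum to at least $\frac14|r(\theta')-r(\theta)|^2$. Since $\nu$ is bounded and differentiable at $\theta$, and $r$ is an embedding, $|\pi(\theta')-\pi(\theta)|\le C|r(\theta')-r(\theta)|$ for all $\theta'$. So for small $h$ only $\Delta=\theta'-\theta=O(|h|)$ can compete with $\theta$, and a minimizer exists by continuity.

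In this range, (8) equals
$$\tfrac12\Delta^{\mathsf T}g\Delta-(D\pi\,\Delta)\cdot h+o(|h|^2),\tag{9}$$
where $g\succeq\frac12J^{\mathsf T}J$ by (7). Since $D\pi=\Lambda^{\mathsf T}g$, every minimizer satisfies $\Delta=\Lambda h+o(|h|)$. ∎

We note two consequences.

First, suppose the covariance $\Sigma(\theta)$ of $\rho(X)$ under the model is smooth and invertible, and take $\Lambda=(J^{\mathsf T}\Sigma^{-1}J)^{-1}J^{\mathsf T}\Sigma^{-1}$. By the delta method, minimizing one fixed strictly proper loss then has the limit law of the optimally weighted moment estimator, at almost every parameter. This holds even when the quasi-score is not a gradient.

Second, take targets $t_1,\dots,t_j$ with $\nabla\gamma_1,\dots,\nabla\gamma_j$ independent everywhere. The linear equations $\Lambda^{\mathsf T}\nabla\gamma_i=\nabla t_i$ then have a smooth solution in $\mathcal S_\theta$. So one rule gives all these targets bias $o(|h|)$ at almost every parameter, in contrast with Corollary 7.5.

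**Remark 2.** Hölder continuity cannot be improved to Lipschitz continuity. Take $r(\theta)=(\theta,0)\in\mathbb R^3$ and $\Lambda(\theta)(x,z)=x-zR\theta$, where $R$ is rotation by a right angle. Put $u=G\circ r$, and suppose that $G'\circ r=(\nabla u,f)$ is locally Lipschitz.

At its points of differentiability, (9) holds with $g=D^2u$. Sensitivity $\Lambda$ then forces $D\pi=\Lambda^{\mathsf T}g$, so $\nabla f=-D^2u\,R\theta$. If this holds almost everywhere, then $R^{\mathsf T}\nabla u$ is the gradient of $f+\nabla u\cdot R\theta$. Taking the curl shows that $u$ is harmonic, which contradicts strict convexity.

## 9 Conclusions

The choice of a smooth scoring rule for a parametric fit amounts to the choice of $M-d+1$ functions on the model, and this is the number of generic requirements that it can meet. Removing the first-order bias of a target uses $M-d$ of them. The remaining one can remove the second-order bias when $d=M-1$ and inequality (6) holds. For generic targets nothing more is possible with smooth rules, and separable rules cannot take even the first step once $d\ge2$. Non-smooth rules escape the count at first order, at almost every parameter.

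## 10 Discussion

The results have several limitations. The sub-properties are expectations, and the bias bounds describe truths near the model. The smooth constructions work near any admissible parameter, and outside a set of arbitrarily small measure. We do not claim that this set can be removed or that the constants are uniform as it shrinks. Likewise, the error term in Theorem 8.1 is not uniform in $\theta$, so that theorem gives no finite-sample guarantee.

Two questions remain open. The existence statements in Theorems 6.1(a) and 7.3 use analyticity, and we have not proved them for merely smooth data. Also, the generic limit of order 3 is proved for regular rules. Lemma 7.6 covers all rules for variance and skewness, but we do not know whether non-smooth rules can exceed order 3 for generic targets when the model has many parameters.

## References

- Abernethy, J. and Frongillo, R. (2012). A characterization of scoring rules for linear properties. *COLT*.
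- Alberti, G. (1991). A Lusin type theorem for gradients. *J. Funct. Anal.* 100.
- Amari, S. (1985). *Differential-Geometrical Methods in Statistics*. Springer.
- Amari, S. and Armstrong, J. (2014). Curvature of Hessian manifolds. *Differential Geom. Appl.* 33.
- Andrews, I., Gentzkow, M. and Shapiro, J. (2017). Measuring the sensitivity of parameter estimates to estimation moments. *Quart. J. Econ.* 132.
- Armstrong, T. and Kolesár, M. (2021). Sensitivity analysis using approximate moment condition models. *Quant. Econ.* 12.
- Bonhomme, S., Jochmans, K., Newey, W. and Weidner, M. (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.
- Bonhomme, S. and Weidner, M. (2022). Minimizing sensitivity to model misspecification. *Quant. Econ.* 13.
- Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21.
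- Dawid, A. P., Musio, M. and Ventura, L. (2016). Minimum scoring rule inference. *Scand. J. Statist.* 43.
- Dimitriadis, T., Fissler, T. and Ziegel, J. (2022). The efficiency gap. arXiv:2010.14146.
- Fissler, T. and Ziegel, J. (2016). Higher order elicitability and Osband's principle. *Ann. Statist.* 44.
- Frongillo, R. and Kash, I. (2015). Vector-valued property elicitation. *COLT*.
- Gneiting, T. and Raftery, A. (2007). Strictly proper scoring rules, prediction, and estimation. *JASA* 102.
- Hajłasz, P. and Mirra, J. (2013). The Lusin theorem and horizontal graphs in the Heisenberg group. *Anal. Geom. Metr. Spaces* 1.
- Hu, L. and Kash, I. (2025). Choice of scoring rules for indirect elicitation of properties with parametric assumptions. arXiv:2506.17880.
- Jia, J. (2026). An unbounded gap between identification and identifiable elicitation: central moments. arXiv:2610.24009.
- Li, B. and McCullagh, P. (1994). Potential functions and conservative estimating functions. *Ann. Statist.* 22.
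- Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. *ICML*.
- Moonens, L. and Pfeffer, W. (2008). The multidimensional Luzin theorem. *J. Math. Anal. Appl.* 339.
- Osband, K. (1985). *Providing Incentives for Better Cost Forecasting*. PhD thesis, UC Berkeley.
- Plaud, R. et al. (2026). Tailoring strictly proper scoring rules for downstream tasks: an application to causal inference. arXiv:2606.03332.
- Savage, L. (1971). Elicitation of personal probabilities and expectations. *JASA* 66.
- van der Laan, M. and Gruber, S. (2016). One-step targeted minimum loss-based estimation based on universal least favorable one-dimensional submodels. *Int. J. Biostat.* 12.

## Appendix A Proof for the threshold

We prove Theorem 6.1(a). If $d=1$ and $c=k+1$, then $c>\dim\mathcal S_\theta$. By Sard's and Fubini's theorems, $\Theta_F$ is then generically null and there is nothing to prove. We exclude this case from now on.

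**Lemma A.1.** *The algebraic hypotheses of Theorem 5.5(B) hold on an open set $\mathcal O$ of tuples $(L_0,\dots,L_k)$ whose complement is null.*

*Proof.* The matrix $\sigma(e_1)$ has rank $c$ outside a proper algebraic set. It remains to solve (4).

*Case $c\le k$.* Generically the vectors $L_1e_1,\dots,L_ke_1$ span $\mathbb R^c$. Take $H_0=I$, and let the other $H_a$ vanish outside their first row and column. Choose the entries $(H_a)_{1j}$ to satisfy column $j$ of (4), for each $j\ge2$. Then choose the entries $(H_a)_{11}$ to satisfy column 1.

*Case $c=k+1$, $k\ge2$, $d\ge2$.* We show that the map $(H_1,\dots,H_k)\mapsto\sum_{a\ge1}L_aH_a$ is generically onto $\mathbb R^{c\times d}$, so that we may take $H_0=I$. Failure is an algebraic condition, so one example suffices.

A matrix $Y$ is orthogonal to the image exactly when $(Y\zeta)\cdot(L_a\zeta)=0$ for all $\zeta$ and all $a\ge1$. Take $L_a\zeta=\zeta_1e_a-\zeta_2e_{a+1}$. Then $\zeta_1(Y\zeta)_a=\zeta_2(Y\zeta)_{a+1}$ for each $a$, so
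$$\zeta_1^k(Y\zeta)_1=\zeta_2^k(Y\zeta)_{k+1}.$$
Thus $\zeta_2^k$ divides the linear form $(Y\zeta)_1$. Since $k\ge2$, this form is zero. The relations then give $Y=0$.

*Case $c=2$, $k=1$, $d\ge3$.* Generically $\alpha_1,\beta_1,\beta_2$ are independent. On $\ker\beta_1$ we then have $Q=\alpha_1\beta_2$, which takes both signs. The proof of Corollary 5.6 gives a solution of (4). ∎

Call a point of $\mathcal S$ *good* for $P$ if the linearization of $F+P$ there lies in $\mathcal O$ in some adapted chart. This is an open condition on the point and $P$ jointly.

Write $P=P'-w$, where $w\in\mathbb R^c$ and $P'$ has no constant term. Goodness does not depend on $w$. At each point of $\mathcal S$, varying $P'$ produces every linearization, so the point is good for almost every $P'$. By Fubini's theorem, for almost every pair $(P',\theta)$ the bad points form a null subset of $\mathcal S_\theta$.

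Fix such a pair. By Sard's theorem, almost every $w$ is a regular value of $F+P'$ restricted to $\mathcal S_\theta$. By Fubini's theorem in countably many submersion charts, for almost every such $w$ the bad points are null within the level set $\{F+P'=w\}$. That level set is therefore either empty or contains a good point.

The sets of pairs $(P,\theta)$ admitting a zero, or a good zero, are countable unions of compact sets. So Fubini's theorem applies once more. For almost every $P$, almost every $\theta\in\Theta_{F+P}$ admits a good zero. Theorem 5.5(B) gives a regular rule that meets $F+P$ near each such $\theta$, and Lemma 5.3 completes the proof. ∎

## Appendix B Proof for non-smooth rules

We prove Lemma 8.2. For a smooth normal field $\nu$, define its defect
$$E[\nu]=\Lambda^{\mathsf T}g(\theta,\nu)-J-D\nu.$$
By (5) and $\Lambda J=I$, we have $J^{\mathsf T}E[\nu]=0$. So the columns of the defect are normal fields.

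**Construction.** Exhaust $\Theta$ by compact sets $K_j\subset\operatorname{int}K_{j+1}$. Let $\chi_j:\Theta\to[0,1]$ be smooth, compactly supported, and equal to one near $K_j$. Let $\phi_j$ be smooth and 1-periodic, with $|\phi_j|\le1$ and $\phi_j'=1$ on $[2^{-j},1-2^{-j}]$. Starting from $\nu_0=0$, put
$$\nu_j=\nu_{j-1}+w_j,\qquad w_j(\theta)=\chi_j(\theta)\sum_{i=1}^d\frac{\phi_j(\omega_j\theta_i)}{\omega_j}\,E[\nu_{j-1}](\theta)\,e_i.$$
The frequencies $\omega_j\ge1$ are increasing and will be chosen in turn. Put $\epsilon_0=1$, $\epsilon_j=2^{-j}/\omega_j$, and
$$\Omega_j=\{\theta\in K_j:\operatorname{dist}(\omega_j\theta_i,\mathbb Z)\ge2^{-j}\text{ for all }i\}.$$

With the earlier steps fixed, $w_j=O(1/\omega_j)$ and $Dw_j=O(1)$ uniformly as $\omega_j\to\infty$. On $\Omega_j$ we have $Dw_j=E[\nu_{j-1}]+O(1/\omega_j)$, and hence $E[\nu_j]=O(1/\omega_j)$.

Also, for $\theta$ in a compact set and any $w\perp T_\theta$,
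$$|w\cdot(r(\theta')-r(\theta))|\le C|w|\,|r(\theta')-r(\theta)|^2\qquad\text{for all }\theta'.$$
This follows from Taylor's theorem for nearby $\theta'$ and from the embedding property for distant $\theta'$. So we can take $\omega_j$ large enough that:

1. $|w_j(\theta)\cdot(r(\theta')-r(\theta))|\le2^{-j-2}|r(\theta')-r(\theta)|^2$ for all $\theta,\theta'$;
2. $\sup|w_j|\le2^{-j}\epsilon_{j-1}$;
3. on $\Omega_j$, both $|E[\nu_j]|$ and $|Dw_j-E[\nu_{j-1}]|$ are at most $8^{-j}$;
4. the Hölder seminorm of $w_j$ with exponent $1-1/j$ is at most $2^{-j}$.

The sum $\nu=\sum_jw_j$ is then bounded, normal, and Hölder with every exponent below one. It satisfies (7) by condition 1.

**Differentiability.** By the Borel–Cantelli lemma, almost every $\theta$ satisfies $\operatorname{dist}(\omega_j\theta_i,\mathbb Z)\ge2^{1-j}$ for all $i$ and all large $j$. Fix such a $\theta$. For large $j$, the closed ball of radius $\epsilon_j$ about $\theta$ lies in $\Omega_j$. We claim that, for large $j$,
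$$|w_j(\theta')-w_j(\theta)|\le C2^{-j}|\theta'-\theta|\qquad\text{for all }\theta',\tag{10}$$
with $C$ depending only on $d$. Put $s=|\theta'-\theta|$. There are three cases.

- If $s\le\epsilon_j$, the segment from $\theta$ to $\theta'$ lies in $\Omega_j\cap\Omega_{j-1}$. There $|Dw_j|\le9\cdot8^{-j}$ by condition 3.
- If $\epsilon_j<s\le\epsilon_{j-1}$, both points lie in $\Omega_{j-1}$. At both, $|w_j|\le d\,8^{1-j}/\omega_j=8d\,4^{-j}\epsilon_j$.
- If $s>\epsilon_{j-1}$, condition 2 applies.

This proves (10). The partial sums are smooth and, by (10), the tails have vanishing Lipschitz constants at $\theta$. So $\nu$ is differentiable at $\theta$, with $D\nu(\theta)=\lim_jD\nu_j(\theta)$. Since $E[\nu_j](\theta)\to0$, we obtain $J+D\nu=\Lambda^{\mathsf T}g(\theta,\nu)$. ∎

## Appendix C Proof for the skewness property

Let $\mu$, $\sigma$ and $s>0$ be the mean, standard deviation and skewness at a model point. Put $Y=(X-\mu)/\sigma$. Define affine coordinates $(x,y,w)$ on the first three moments by
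$$EY=x,\qquad EY^2=1+2y,\qquad EY^3=s+3x+3sy+w.$$
To first order these are $d\mu/\sigma$, $d\sigma/\sigma$ and $ds$. Skewness is
$$t=\frac{s+3sy+w-6xy+2x^3}{(1+2y-x^2)^{3/2}}.$$
Through degree three, its expansion is
$$t=s+w-(q_2+3yw)+\Big(q_3+3yq_2+\tfrac32w(x^2+5y^2)\Big)+\cdots,$$
where
$$q_2=6xy+\tfrac32s(y^2-x^2),\qquad q_3=2x^3+\tfrac s2(3x^2y+y^3).$$

Thus $Z=\{w=0\}$, and $H$ is nondegenerate and indefinite on $Z$. Its null directions are $v=(1,\beta,0)$, where $\beta$ is either root of $s=4\beta/(1-\beta^2)$. In both directions the cubic term of $t$ is
$$q_3(v)=\frac{2(1+\beta^2)^2}{1-\beta^2}\ne0.$$
By Lemma 7.6, no rule has order 4.

Now take the root $\beta<-1$. Put $\omega=(1+\beta^2)/(1-\beta^2)$, which is negative. For $\zeta=(x,y,w)$, put $\xi=12\omega(y-\beta x)$. Differentiating the expansion gives
$$Dt[\zeta]=w,\qquad D^2t[v,\zeta]=-\tfrac12\xi-3\beta w,$$
$$D^3t[v,v,\zeta]=12\omega(1+\beta^2)x+4\beta\xi+(3+15\beta^2)w.$$
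The form $Q=2e^2-ah$ from Theorem 7.3 is therefore
$$Q=\tfrac12\xi^2+2\beta\xi w+3(\beta^2-1)w^2-12\omega(1+\beta^2)xw.$$

Both models are analytic scale families of the form $\mu=\varrho(s)\sigma$, with $\varrho'<0$ and $\varrho\ge2/s$. Indeed, $\varrho=2/s$ for the Gamma model, and $s=3/\varrho+1/\varrho^3$ for the log-normal model.

The tangent plane is $x=\varrho y+\varrho'w$, and it does not contain $v$. On this plane, $\xi$ and $w$ are free coordinates, and
$$(1-\beta\varrho)\,x=\frac{\varrho\,\xi}{12\omega}+\varrho'w.$$
Set $w=1$ and $\tau=(1+\beta^2)\varrho/(1-\beta\varrho)$. Since $\omega\varrho'>0$,
$$Q\le\tfrac12\xi^2-(\tau-2\beta)\xi+3(\beta^2-1).$$

The number $\tau$ increases with $\varrho$, and $\varrho\ge2/s=(1-\beta^2)/(2\beta)$. Hence $\tau-2\beta\ge1/\beta-3\beta>0$. At $\xi=\tau-2\beta$ we obtain
$$Q\le3(\beta^2-1)-\tfrac12(3\beta-1/\beta)^2=-\tfrac32\beta^2-\tfrac12\beta^{-2}<0.$$
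So (6) holds at every parameter of both models, and Theorem 7.3 gives a regular rule of order 3. ∎
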